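# Hybrid Stochastic Ground Holding with Convex Costs Needs No Integer Variables on Ordered Comb Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— The hybrid stochastic ground-holding model is an integer program that rations uncertain airport capacity while leaving airlines free to swap slots. Suppose that ground delay costs are convex and nondecreasing, and that only the time of capacity recovery is uncertain. Ramanujam and Balakrishnan showed that it is then enough to keep $T$ variables integer, where $T$ is the number of periods.**

**This paper shows that none is needed. For such costs, the linear relaxation has an integer optimum on every *ordered comb*: a scenario tree in which each scenario becomes fully known when it leaves a common trunk, and has at least the capacity of those that leave later. On these trees, the model reduces to the dual of a minimum cost flow problem and is solvable in strongly polynomial time. An example with three flights shows that neither the comb shape nor the ordering can be dropped. On combs without the ordering, the problem is strongly NP-hard.**

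## I. Introduction

A Ground Delay Program (GDP) holds flights at their origins when their destination is expected to lack the capacity to land them. Its first step, the ground-holding problem, assigns arrival slots by weighing ground delay against the risk of costlier airborne delay. In its second step, Collaborative Decision Making (CDM), airlines redistribute these slots among their flights.

Ground-holding models differ in the information that their decisions may use. Static models fix all holds in advance [1]. Dynamic models let the holds depend on the capacities observed so far [2], [3], which restricts swaps between flights of different durations. The hybrid model of Ramanujam and Balakrishnan [4], [5] assigns each hold a fixed time before the scheduled arrival. It can therefore use new information without restricting swaps.

All these models are integer programs, and their tractability is best understood in the static case. Ball et al. [6] gave a static model with linear costs whose dual is a network flow problem. Kotnyek and Richetta [7] proved that the relaxation of the model in [1] has integer solutions when marginal ground delay costs are nondecreasing.

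For dynamic models, Estes and Ball [8] explained the observed strength of the formulations through the polyhedra of stochastic network flows. Greedy policies have been analyzed in [9], [10], in particular when airborne delay is not allowed. Wang et al. [11] recently studied limits on the number of plan revisions, and showed that such limits can themselves make a multistage program NP-hard.

For the hybrid model, the strongest results appear to be the two in [4], both for nondecreasing marginal costs. On any tree with scenario set $Q$, an integer optimum is obtained if all $|Q|T$ airborne queue lengths are required to be integers [4, Lemma 1]. If only the recovery time is uncertain, the $T$ queue lengths of the worst scenario suffice [4, Lemma 2]. Each result leaves a mixed-integer program to be solved, and neither gives a polynomial-time algorithm.

This paper removes the remaining integer variables from the second result, under the same cost assumptions. It does so on a larger class of trees, the ordered combs, and obtains a strongly polynomial algorithm for them. The class also contains the static model, so the theorem extends the integrality result of [7] to multiple stages. The paper then shows that the relaxation can fail just outside this class, and that the hybrid model is strongly NP-hard in general.

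## II. Stochastic ground-holding models

### A. Scenario trees

Periods are numbered $1,\dots,T$. The $d_t\in\mathbb Z_+$ flights scheduled to arrive in period $t$ form *class* $t$. Scenario $q\in Q$ has probability $\pi_q>0$ and an integer capacity $c^q_j$ in period $j$. Capacities are net of exempt flights, and may be negative.

Class $t$ receives its slots at time $t-\text{max\_dur}$, where max_dur is the longest flight duration. The scenarios that cannot be told apart at that time form the *cells* of a partition $\mathcal G_t$ of $Q$. The scenario tree is this sequence of partitions, each of which refines the previous one.

**Definition.** A tree is a *comb* if there are numbers $\tau_q\in\{0,\dots,T\}$ such that each $\mathcal G_t$ consists of the *trunk* $\{q:\tau_q\ge t\}$, when this set is nonempty, and the singletons $\{q\}$ with $\tau_q<t$. Let $K$ be the longest permitted hold. The comb is *ordered* if

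$$\tau_q<\tau_{q'}\quad\Longrightarrow\quad c^q_j\ge c^{q'}_j\ \text{ for all } j\le\min(\tau_q+K,T). \tag{1}$$

In scenario $q$, the classes $t\le\tau_q$ are called *committed*. The other classes are assigned with full knowledge of $q$. Ordered combs include the following trees.

1. *Uncertain recovery time.* In [4, Lemma 2], scenario $q$ stays at the lowest capacity for $q$ periods, and then follows a common nondecreasing trend. Here $\tau_q=\min(q+\text{max\_dur},T)$ and $c^q\ge c^{q+1}$.
2. *No information.* The static model has $\tau_q=T$ for all $q$, and its capacities are arbitrary.
3. *One complete forecast update.* If all scenarios are revealed together, the $\tau_q$ are equal, and the capacities are again arbitrary.

Condition (1) requires neither a common recovery trend nor capacities that rise over time. It does not compare scenarios that leave the trunk together.

### B. Hybrid stochastic ground-holding model

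Let $e_t=\min(t+K,T)$ be the last period available to class $t$. In scenario $q$, let $X^q_{t,j}$ be the number of flights of class $t$ assigned to period $j\in[t,e_t]$, and let $A^q_j$ be the airborne queue, with $A^q_0=0$. The model of [4] is

$$\text{Minimize}\quad\sum_{q}\pi_q\Big(\sum_{t}\sum_{j=t}^{e_t}C_{j-t}X^q_{t,j}+C_a\sum_{j}A^q_j\Big)$$

subject to

$$\sum_{j=t}^{e_t}X^q_{t,j}=d_t, \tag{2}$$

$$A^q_j\ge A^q_{j-1}+\sum_tX^q_{t,j}-c^q_j,\qquad A^q_j\ge0, \tag{3}$$

$$X^q_{t,j}=X^{q'}_{t,j}\quad\text{if $q,q'$ share a cell of }\mathcal G_t, \tag{4}$$

and $X^q_{t,j}\in\mathbb Z_+$. The *relaxation* replaces the last requirement by $X^q_{t,j}\ge0$.

Throughout, $C_a>0$, $C_0=0$, and the ground delay cost is convex and nondecreasing:

$$0\le\Delta_1\le\dots\le\Delta_K,\qquad\Delta_n=C_n-C_{n-1}. \tag{5}$$

Advancing an arrival from period $j+1$ to period $j$ raises the queue at $j$ by at most the amount moved, and raises no other queue. A period of ground delay that costs $C_a$ or more is therefore never needed, in either the model or its relaxation. Accordingly, $K$ is lowered, if necessary, so that $\Delta_n<C_a$ for all $n\le K$. This preserves (1).

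### C. Network reformulation

A *profile* is a nondecreasing real vector $U=(U_0,\dots,U_T)$ with $U_0=0$, and represents cumulative arrivals. Its cumulative landings and its queue in scenario $q$ are given by

$$\Lambda^q(U)_0=0,\qquad \Lambda^q(U)_j=\min\{U_j,\ \Lambda^q(U)_{j-1}+c^q_j\},\qquad W^q(U)=U-\Lambda^q(U).$$

Write $x^+=\max(x,0)$. For a comb, define

$$D_j=\sum_{t\le j}d_t,\quad \underline D_j=\sum_{t:\,e_t\le j}d_t,\quad n_q=D_{\tau_q},\quad \bar n=\max_q n_q,\quad E^q_j=(D_j-n_q)^+.$$

Thus $\underline D_j$ flights must have arrived by period $j$, and $n_q$ flights are committed in scenario $q$. The profile $E^q$ is the schedule of the remaining flights. The price of delaying class $t$ through period $j$ is

$$\gamma_{t,j}=\begin{cases}0,&j<t,\\ \Delta_{j-t+1},&t\le j<e_t,\\ C_a,&j\ge e_t,\end{cases}\qquad\qquad\gamma_{T+1,j}=0.$$

By (5), this price is nonincreasing in $t$. Put

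$$\lambda_{t,j}=\gamma_{t,j}-\gamma_{t+1,j}\ge0,\qquad\theta^q_j=\gamma_{\tau_q+1,j}=\sum_{t>\tau_q}\lambda_{t,j}.$$

The reformulation has one arrival profile $Y$ for the trunk, and three vectors of cumulative landings for each scenario. The vector $L^q$ concerns the committed flights, and $M^q$ concerns all flights. The vector $R^q$ concerns the entire trunk profile, including assignments that are never made in scenario $q$. All four vectors vanish at $j=0$. The program, called (NET), minimizes $\sum_q\pi_q\sum_{j=1}^T f^q_j$, where

$$f^q_j=(C_a-\theta^q_j)(Y_j-R^q_j)+\sum_{t\le\tau_q}\lambda_{t,j}(D_t-Y_j)^++\sum_{t>\tau_q}\lambda_{t,j}\max\{n_q-L^q_j,\ D_t-M^q_j\}, \tag{6}$$

subject to

$$Y_{j-1}\le Y_j,\qquad\min(\underline D_j,\bar n)\le Y_j\le\min(D_j,\bar n), \tag{7}$$

$$R^q_j\le Y_j,\qquad L^q_j\le\min(Y_j,n_q),\qquad M^q_j\le\min(Y_j,n_q)+E^q_j, \tag{8}$$

$$V_j-V_{j-1}\le c^q_j\qquad\text{for }V\in\{R^q,L^q,M^q\}. \tag{9}$$

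A vector $Y$ satisfying (7) determines an allocation $X(Y)$. With minima and maxima taken componentwise, let

$$U^q=\min(Y,n_q),\qquad S^q=\max\{\Lambda^q(U^q+E^q)-\Lambda^q(U^q),\ \underline D-n_q\}.$$

The allocation is defined by

$$\sum_{i\le j}X(Y)^q_{t,i}=\begin{cases}\min\{d_t,\ (Y_j-D_{t-1})^+\},&t\le\tau_q,\\ \min\{d_t,\ (n_q+S^q_j-D_{t-1})^+\},&t>\tau_q.\end{cases} \tag{10}$$

The committed flights take the slots of $Y$ in schedule order. The others fill the unused capacity in schedule order, subject to the limit on ground holds.

### D. Computational tractability

*Case 1: Ordered combs*

**Theorem 1.** *Suppose that the tree is an ordered comb and that the costs satisfy (5).*

*(a) The relaxation of the hybrid model has an integer optimal solution.*

*(b) Take any optimal solution of the relaxation, and let $Y_j$ be the total amount assigned on the trunk to periods $1,\dots,j$. Then $X(\lfloor Y\rfloor)$ is an optimal integer allocation.*

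*(c) The hybrid model has the same optimal value as (NET). This program is the dual of a minimum cost flow problem with $O(|Q|T)$ nodes and $O(|Q|T(K+1))$ arcs, or $O(|Q|T)$ arcs if ground delay costs are linear. An optimal integer allocation can be found in strongly polynomial time.*

The proof is given in the appendix. The theorem does not assert that every vertex of the relaxation is integral. If a solver returns a fractional optimum, part (b) repairs it at no cost by rounding down $T$ numbers.

The main obstacle in the proof is that scenario $q$ inherits only the first $n_q$ flights of the trunk, and the queue of $\min(Y,n_q)$ is not convex in $Y$. The first term of (6) uses the queue of all of $Y$ instead, which is convex but may be larger. The ordering (1) ensures that this overcharge vanishes at an optimum.

Several ingredients come from earlier work. The division into a trunk and deterministic branches is from [4]. The preservation of schedule order in the worst scenario is stated there for its special trees, with the proof deferred to [5]; it is not assumed here. Dual network structure was first found for static ground holding in [6]. The treatment of convex functions of differences, and rounding with a common random threshold, are standard [12], [13].

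*Case 2: General trees*

A cell $G\in\mathcal G_t$ is called *regular* if the tree restricted to the scenarios in $G$ is an ordered comb.

**Corollary 1.** *On any tree, with costs satisfying (5), the hybrid model retains an integer optimal solution when integrality is imposed only on the variables $X^q_{t,j}$ whose cell in $\mathcal G_t$ is not regular.*

For example, let capacity rise from low to medium and then to high, with both times uncertain and each learned when it occurs. Every cell in which the first rise has been observed is regular. At most $T(K+1)$ distinct variables must then be integers, while [4, Lemma 1] uses $|Q|T$, which can be of order $T^3$.

The next result rules out a polynomial-time algorithm for all trees, unless P = NP.

**Theorem 2.** *The hybrid model is strongly NP-hard, even when the tree is a comb generated by the observed capacities, all capacities are nonnegative, ground delay costs are linear, and only two classes contain flights.*

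Table I summarizes these results.

| Scenario tree | Previous bound | This paper |
|---|---|---|
| Uncertain recovery time | $T$ [4] | $0$ |
| Any ordered comb | $\lvert Q\rvert T$ [4] | $0$ |
| Two uncertain improvement times | $O(T^3)$ [4] | $T(K+1)$ |
| Comb without the ordering | $\lvert Q\rvert T$ [4] | Strongly NP-hard |

TABLE I. Number of integer variables that suffice under (5).

## III. Case study

A small instance shows why Theorem 1 needs its assumptions on the tree. Let $T=7$, $K=4$, max_dur $=3$, $C_n=n$ and $C_a=3$. Flights F1, F2 and F3 are scheduled in periods 3, 4 and 5. Three equally likely scenarios have the following capacities.

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| S1 | 1 | 1 | 0 | 1 | 1 | 1 | 3 |
| S2 | 1 | 0 | 0 | 0 | 1 | 1 | 3 |
| S3 | 0 | 0 | 0 | 0 | 1 | 0 | 3 |

F1 is assigned without information. When F2 is assigned, it is known whether S3 has occurred. F3 is assigned with full information.

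*1) Integer optimum:* F1 is never assigned to period 3, since period 4 is cheaper in every scenario. The next table gives the costs in S1 and S2 for each unordered pair of periods assigned to F1 and F2, with F3 placed optimally.

| Pair | 4,4 | 4,5 | 4,6 | 4,7 | 5,5 | 5,6 | 5,7 | 6,6 | 6,7 | 7,7 |
|---|---|---|---|---|---|---|---|---|---|---|
| S1 | 5 | 3 | 3 | 4 | 8 | 6 | 6 | 8 | 6 | 7 |
| S2 | 12 | 10 | 8 | 8 | 8 | 6 | 6 | 8 | 6 | 7 |

The two costs sum to 11 for the pair $\{4,6\}$, and to at least 12 otherwise. In S3, the earliest possible landings are in periods 5, 7 and 7, so the cost is at least 7. If F1 is assigned to period 4 or 6, some of that delay is airborne, and the cost is at least 9.

The total over the three scenarios is thus at least $\min(11+9,\,12+7)=19$. It is attained by assigning F1 to period 5 and F2 to period 7. The integer optimum is therefore $19/3$.

*2) A cheaper fractional solution:* Split the flights equally between two periods, as follows.

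- F1 uses periods 5 and 7.
- F2 uses periods 4 and 6 in S1 and S2, and periods 5 and 7 in S3.
- F3 uses periods 5 and 6 in S1, and periods 6 and 7 in S2. In S3, it is assigned entirely to period 7.

The only queue is half a flight in period 4 of S2. The scenario costs are $4.5$, $7$ and $7$, so the expected cost is $37/6<19/3$.

*3) Consequences:* This tree is a comb, but its worst scenario leaves the trunk first. The ordering therefore cannot be dropped. If S3 is regarded as the trunk instead, the departing branch has at least as much capacity, but it contains two scenarios. The requirement that a departing scenario be fully known cannot be dropped either.

The queues of S3 are zero in the fractional solution. Requiring integer queues in the worst scenario, as in [4, Lemma 2], is thus insufficient on general trees, even when all scenarios are pointwise ordered. No gap is possible with fewer scenarios, because every tree with at most two scenarios is an ordered comb.

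## IV. Conclusions

This paper showed that, with convex nondecreasing ground delay costs, the relaxation of the hybrid ground-holding model is exact on ordered combs. For forecasts with an uncertain recovery time, a mixed-integer program with $T$ integer variables is thereby replaced by one minimum cost flow computation. Without the ordering, the relaxation can fail with three scenarios, and the model is strongly NP-hard.

One question left open is the complexity of the model when the scenarios are pointwise ordered but the tree is arbitrary. The relaxation is inexact in that setting, but the reduction of Theorem 2 does not apply to it. The running time of (NET) on operational data also remains to be measured.

## Appendix: Proofs

**Properties of queues.** The definitions of $\Lambda^q$ and $W^q$ give

$$W^q(U)_j=\big(W^q(U)_{j-1}+U_j-U_{j-1}-c^q_j\big)^+, \tag{11}$$

$$\Lambda^q(U)_j-\Lambda^q(U)_{j-1}=\min\{c^q_j,\ W^q(U)_{j-1}+U_j-U_{j-1}\}. \tag{12}$$

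By (11), $W^q(U)$ is the least solution of (3) for the arrival profile $U$. Queue variables are always given these least values, as they must be at an optimum. Three properties hold for capacities of either sign.

- **(Q1)** $\Lambda^q(U)$ is the componentwise largest vector $V\le U$ with $V_0=0$ and $V_j-V_{j-1}\le c^q_j$.
- **(Q2)** If $U$ and $V$ are profiles, then $W^q(U+V)\ge W^q(U)$. Moreover, $\Lambda^q(U+V)-\Lambda^q(U)$ is a profile bounded above by $V$.
- **(Q3)** If $c^q_i\ge c^{q'}_i$ for all $i\le j$, then $W^q(U)_j\le W^{q'}(U)_j$.

Property (Q1) follows by induction from the definition. Property (Q3) and the first part of (Q2) follow by induction from (11). That first part is equivalent to the upper bound by $V$, and together with (12) it shows that the difference in (Q2) is nondecreasing.

**Cost by period.** Fix a feasible allocation on a comb and a scenario $q$. Let

$$H^q_{t,j}=D_t-\sum_{s\le t}\sum_{i\le j}X^q_{s,i}$$

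be the amount of classes $1,\dots,t$ assigned to periods after $j$. A flight of class $s$ assigned to period $i$ costs

$$C_{i-s}=\sum_{j<i}\gamma_{s,j}=\sum_{j<i}\sum_{t\ge s}\lambda_{t,j}.$$

The ground delay cost is therefore $\sum_j\sum_t\lambda_{t,j}H^q_{t,j}$. The total cost of the scenario is $\sum_jg^q_j$, where

$$g^q_j=(C_a-\theta^q_j)A^q_j+\sum_{t\le\tau_q}\lambda_{t,j}H^q_{t,j}+\sum_{t>\tau_q}\lambda_{t,j}\big(H^q_{t,j}+A^q_j\big). \tag{13}$$

Lemmas B and C compare (13) with (6), term by term.

In Lemmas A and B, the tree is an ordered comb and $X$ is any optimal solution of the relaxation. For $t\le\max_q\tau_q$, let $x_{t,j}$ be the common value of $X^q_{t,j}$ on the trunk. Define the profiles

$$Y_j=\sum_t\sum_{i\le j}x_{t,i},\qquad U^q_j=\sum_{t\le\tau_q}\sum_{i\le j}x_{t,i},\qquad S^q_j=\sum_{t>\tau_q}\sum_{i\le j}X^q_{t,i}.$$

Then $Y-U^q$ is also a profile, and $A^q=W^q(U^q+S^q)$. No assumption is made about the order of the flights in $X$.

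**Lemma A.** *If $\theta^q_j<C_a$, then $W^q(Y)_j=W^q(U^q)_j$.*

*Proof:*

1) **Perturbation.** Suppose that $x_{t,j}>0$ and $j<e_t$. Then some scenario $q'$ with $\tau_{q'}\ge t$ has $A^{q'}_j=0$.

Otherwise, in all scenarios with $\tau_{q'}\ge t$, move a small amount $\varepsilon>0$ of class $t$ from period $j$ to period $j+1$, and lower $A^{q'}_j$ by $\varepsilon$. Constraints (2)–(4) still hold, since the two changes cancel in (3) at both $j$ and $j+1$. The cost of each affected scenario changes by $\varepsilon(\Delta_{j-t+1}-C_a)<0$, which contradicts optimality.

2) **Induction.** Call $q$ *open at $j$* if $\theta^q_j<C_a$. Equivalently, $\tau_q=T$ or $j<e_{\tau_q+1}$. If $q$ is open at $j$, then it is open at $j-1$, and every $q'$ with $\tau_{q'}\ge\tau_q$ is open at $j$.

The lemma is proved by induction on $j$, for all scenarios together. It is trivial at $j=0$. For $j\ge1$, let $t$ be the largest class with $x_{t,j}>0$, or $t=0$ if there is none. Let $q$ be open at $j$.

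*Case i: $\tau_q\ge t$.* The profiles $Y$ and $U^q$ have equal increments at $j$, and by induction they have equal queues at $j-1$. By (11), they have equal queues at $j$.

*Case ii: $\tau_q<t$.* Here $j<e_{\tau_q+1}\le e_t$. Step 1 gives a scenario $q'$ with $\tau_{q'}\ge t$ and $A^{q'}_j=0$. By (Q2), $W^{q'}(U^{q'})_j=0$. Scenario $q'$ is open at $j$ and falls under Case i, so $W^{q'}(Y)_j=0$.

Since $\tau_q<\tau_{q'}$ and $j\le\tau_q+K$, condition (1) applies to all periods up to $j$. Properties (Q2) and (Q3) now give

$$0\le W^q(U^q)_j\le W^q(Y)_j\le W^{q'}(Y)_j=0.\qquad\blacksquare$$

**Lemma B.** *The vectors $Y$, $R^q=\Lambda^q(Y)$, $L^q=\Lambda^q(U^q)$ and $M^q=\Lambda^q(U^q+S^q)$ are feasible for (NET). Their objective value is at most the cost of $X$.*

*Proof:* Constraint (7) holds because each class $t$ is assigned within $[t,e_t]$. Constraints (8) and (9) follow from (Q1), since $U^q\le\min(Y,n_q)$ and $S^q\le E^q$. The terms of (13) are bounded as follows.

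- By (Q2) and Lemma A,
$$(C_a-\theta^q_j)A^q_j\ge(C_a-\theta^q_j)W^q(U^q)_j=(C_a-\theta^q_j)(Y_j-R^q_j).$$
- For $t\le\tau_q$, $H^q_{t,j}\ge(D_t-U^q_j)^+\ge(D_t-Y_j)^+$.
- For $t>\tau_q$, adding $H^q_{t,j}\ge n_q-U^q_j$ and $A^q_j\ge U^q_j-L^q_j$ gives $H^q_{t,j}+A^q_j\ge n_q-L^q_j$.
- For $t>\tau_q$, adding $H^q_{t,j}\ge D_t-U^q_j-S^q_j$ and $A^q_j=U^q_j+S^q_j-M^q_j$ gives $H^q_{t,j}+A^q_j\ge D_t-M^q_j$.

Hence $g^q_j\ge f^q_j$ for all $q$ and $j$. ■

**Lemma C.** *On any comb, let $(Y,R,L,M)$ be feasible for (NET). Then $X(Y)$ is feasible for the relaxation, and its cost is at most the objective value of $(Y,R,L,M)$. If $Y$ is integral, so is $X(Y)$.*

*Proof:* Fix a scenario $q$ and omit it from the notation. Let $U$ and $S$ be as in Section II-C. Expression (6) is nonincreasing in $R$, $L$ and $M$. By (Q1), it may therefore be assumed that

$$R=\Lambda(Y),\qquad L=\Lambda(U),\qquad M=\Lambda(U+E).$$

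1) **Feasibility.** By (Q2), $M-L$ is a profile bounded by $E$. Hence $S=\max(M-L,\underline D-n)$ is a profile, and

$$\underline D_j\le n+S_j\le\max(n,D_j).$$

These bounds and (7) show that the right side of (10) is nondecreasing in $j$, equals $0$ for $j<t$, and equals $d_t$ for $j\ge e_t$. Thus $X(Y)\ge0$, and (2) holds.

For $t\le\tau_q$, formula (10) does not depend on $q$. All cells other than the trunk are singletons, so (4) holds. Every operation used to define $X(Y)$ preserves integrality.

2) **Delays.** The total arrival profile is $U+S$, and (10) gives

$$H_{t,j}=\begin{cases}(D_t-Y_j)^+,&t\le\tau,\\ n-U_j+(D_t-n-S_j)^+,&t>\tau.\end{cases}$$

In particular, the terms with $t\le\tau$ agree in (6) and (13). Since $U+S\ge L+(M-L)=M$, property (Q1) gives $\Lambda(U+S)\ge M$. Therefore

$$A_j\le U_j+S_j-M_j. \tag{14}$$

3) **Cost.** There are two cases for each period $j$.

*Case i: $S_j=M_j-L_j$.* By (14), $A_j\le U_j-L_j=W(U)_j$. Since $Y-U=(Y-n)^+$ is a profile, (Q2) gives $A_j\le Y_j-R_j$. For $t>\tau$,

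$$H_{t,j}+A_j\le n-L_j+(D_t-n-M_j+L_j)^+=\max\{n-L_j,\ D_t-M_j\}.$$

*Case ii: $S_j=\underline D_j-n>M_j-L_j\ge0$.* Some class $t>\tau$ has $e_t\le j$. Hence $\theta_j=C_a$, and the first terms of (6) and (13) vanish. By (7), $U_j=n$.

If $\lambda_{t,j}>0$, then $t=T$ or $e_{t+1}>j$, and so $D_t\ge\underline D_j=n+S_j$. For such $t>\tau$, it follows that $H_{t,j}=D_t-n-S_j$. Inequality (14) then gives $H_{t,j}+A_j\le D_t-M_j$.

In both cases, $g_j\le f_j$. ■

**Proof of Theorem 1.**

1) **Form of (NET).** Denote the variables of (NET) by $p_v$, and add a reference variable $p_0=0$. Constraints (7)–(9) amount to inequalities $p_u-p_v\le b$ with $b$ an integer. Also,

$$\max\{n_q-L^q_j,\ D_t-M^q_j\}=D_t-M^q_j+\big(M^q_j-L^q_j-(D_t-n_q)\big)^+.$$

Up to a constant, (NET) therefore minimizes

$$\sum_v a_vp_v+\sum_{k=(u,v)}w_k\,(p_u-p_v-b_k)^+, \tag{15}$$

where $k$ ranges over the arcs of a directed multigraph, $b_k\in\mathbb Z$ and $w_k\ge0$. The value $w_k=\infty$ represents a constraint. This is a linear program after the usual linearization. It is feasible by Lemma B and bounded below by Lemma C, so it has an optimal solution.

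2) **Rounding.** Let $p$ be any optimal solution. Let $\xi$ be uniform on $[0,1)$, and put $p^\xi_v=\lfloor p_v+\xi\rfloor$. Then $p^\xi_0=0$, and $p^\xi_v$ has mean $p_v$. Each difference $p^\xi_u-p^\xi_v$ equals the floor or the ceiling of $p_u-p_v$.

It follows that $p^\xi$ is always feasible. The function $(x-b_k)^+$ is linear between consecutive integers, so the expected objective value of $p^\xi$ equals that of $p$. Hence $p^\xi$ is optimal with probability one. Since $p^\xi=\lfloor p\rfloor$ for all sufficiently small $\xi\ge0$, the vector $\lfloor p\rfloor$ is optimal.

3) **Exactness.** Let $Z_{\rm IP}$, $Z_{\rm LP}$ and $Z_{\rm NET}$ be the optimal values of the model, its relaxation and (NET). Step 2 and Lemma C give the first inequality below, and Lemma B gives the second:

$$Z_{\rm IP}\le Z_{\rm NET}\le Z_{\rm LP}\le Z_{\rm IP}.$$

The three values are equal, which proves (a). The point in Lemma B is then optimal for (NET), and by Step 2 so is its floor. Lemma C proves (b).

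4) **Network structure.** Since $w\,x^+=\sup_{0\le\phi\le w}\phi x$, the dual of (15) maximizes $-\sum_kb_k\phi_k$ over flows $0\le\phi_k\le w_k$ with net inflow $a_v$ at each node $v\ne0$. This is a minimum cost flow problem with $O(|Q|T)$ nodes.

Constraints (7)–(9) contribute $O(|Q|T)$ arcs. The coefficient $\lambda_{t,j}$ vanishes unless $j-K\le t\le j$. For linear costs, it vanishes unless $t\in\{j-K,j\}$. This gives the stated numbers of arcs.

An optimal flow and optimal node potentials $p$ can be computed in strongly polynomial time [14]. Rounding them down and applying (10) completes the proof of (c). ■

**Proof of Corollary 1.** Take an optimal solution of the partially relaxed model. Along each scenario, consider the first regular cell, if there is one. Distinct cells of this kind contain disjoint sets of scenarios.

Let $G\in\mathcal G_t$ be such a cell. The assignments of classes $1,\dots,t-1$ are integral and common to all scenarios in $G$. Subtract these arrivals from the capacities in $G$, and set the demands of those classes to zero. This preserves (1), so the remaining problem on $G$ satisfies the hypotheses of Theorem 1. Its solution can be replaced by an integer solution of no greater cost, without affecting any other scenario.

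A scenario with no regular cell already has integer assignments. The result is an integer solution that is optimal for the partially relaxed model. ■

**Proof of Theorem 2.** The reduction is from 3-SAT, which is NP-complete [15]. Given a formula with $m$ clauses, number its literal occurrences $o=1,\dots,3m$, clause by clause. Let $T=6m+4$. Occurrence $o$ owns the periods $r_o=2o+3$ and $r_o+1$, which stand for its variable being true and false, respectively.

For a vector $u$ indexed by the periods $3,\dots,T$ and an interval $I$, write $u(I)=\sum_{l\in I}u_l$.

1) **Interval equations.** Consider nonnegative integer vectors $y\le z$, with totals $m$ and $3m$. The list $\mathcal L_z$ contains the equations

- $z([r_o,r_o+1])=1$, for every occurrence $o$;
- $z([r_o+1,r_{o'}])=o'-o$, for successive occurrences $o<o'$ of the same variable.

The list $\mathcal L_y$ contains the equations

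- $y(I)=1$, for the interval $I$ of six periods belonging to each clause;
- $y_l=0$, for the period $l$ of each occurrence that makes its literal false.

Given the first group of equations in $\mathcal L_z$, the second states that $z_{r_o}=z_{r_{o'}}$. The solutions $z$ thus encode exactly the truth assignments, and have $z_3=z_4=0$. A vector $y\le z$ satisfies $\mathcal L_y$ exactly when it selects one true literal from each clause. The formula is therefore satisfiable if and only if some pair $y\le z$ satisfies both lists.

2) **Scenarios that measure violations.** For $I=[i,j]$ and an integer $b\ge0$, define a scenario $\sigma(I,b)$ on the periods $3,\dots,T$. Its capacity is $0$ in periods $i,\dots,j-1$, is $b$ in period $j$, and is $3m$ elsewhere. If $u_l$ flights arrive in period $l$, and there are at most $3m$ in total, the queue lengths sum to

$$\sum_{l\in I}(j-l)u_l+(u(I)-b)^+.$$

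In particular, this sum is $u_l$ for $\sigma(\{l\},0)$.

For a list $\mathcal L$ of equations $u(I)=b$, put

$$\kappa_l=\sum_{(I,b)\in\mathcal L:\ l\in I}\big(2(\max I-l)+1\big),\qquad\kappa=1+\max_l\kappa_l.$$

Form a family that contains $\sigma(I,b)$ with weight 2 for each equation, and a further scenario $\sigma(\{l\},0)$ with weight $\kappa-\kappa_l$ for each $l=3,\dots,T$. Since $2x^+=|x|+x$, the weighted sum of all queue lengths in the family is

$$P_{\mathcal L}(u)+\kappa\sum_lu_l-\sum_{(I,b)\in\mathcal L}b,\qquad\text{where }P_{\mathcal L}(u)=\sum_{(I,b)\in\mathcal L}|u(I)-b|. \tag{16}$$

When the total of $u$ is fixed, this equals $P_{\mathcal L}(u)$ plus a constant.

3) **The instance.** Let $d_3=m$ and $d_4=2m$, with no other demand. Let $K=T$, $C_n=n$ and max_dur $=3$. The scenarios built from $\mathcal L_y$ are called *early*, and those built from $\mathcal L_z$ are called *late*.

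In period 1, give the early scenarios distinct positive capacities $1,2,\dots$, and give the late scenarios capacity $0$. In period 2, give all scenarios distinct capacities $1,2,\dots$. No flight can use these two periods. The observed capacities generate a comb, with $\tau_q=3$ for early scenarios and $\tau_q=4$ for late ones.

Let $\Omega$ be the total weight, and take the probabilities to be the weights divided by $\Omega$. Put $B=3mT+1$ and $C_a=\Omega B$. The number of scenarios, and all integers involved, are polynomially bounded in $m$.

4) **Cost.** Let $y$ be the arrival vector of class 3. Let $z$ be the arrival vector of both classes in the late scenarios. The attainable pairs are exactly those of Step 1 with $z_3=y_3$. They include every pair that satisfies both lists.

By (Q2), the queues in an early scenario are at least those caused by $y$ alone. Equality is attainable, because one of periods 4 and 5 has capacity $3m$ in that scenario, and all of class 4 can be assigned to it.

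By (16), the least expected airborne cost for given $y$ and $z$ is

$$B\big(\Gamma+P_{\mathcal L_y}(y)+P_{\mathcal L_z}(z)\big),$$

where $\Gamma$ is the sum of the two constants. The expected ground delay cost always lies in $[0,B)$, and both penalties are nonnegative integers. The optimum is therefore below $B(\Gamma+1)$ if and only if both penalties can be made zero. By Step 1, this happens if and only if the formula is satisfiable. ■
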